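\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\bF}{\mathbb F}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\rd}{\,\mathrm d}
\newcommand{\la}{\lambda}
\newcommand{\f}{\varphi}
\newcommand{\Si}{\Sigma}

\begin{document}

\title{The reachable space and minimal norm controls of\\ linear stochastic differential equations with constant coefficients}
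\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine which random variables a linear stochastic differential equation with constant coefficients can reach at a given time by square integrable adapted controls. For a null controllable system, a target is reachable if and only if an explicit square function is finite. This function is built from algebraic Riccati equations and linear backward equations with constant coefficients, and its sum with the $L^2$-norm is equivalent to the minimal norm from the origin. Under the same assumption we construct the minimal norm control of every reachable target, and we show that the terminal value of a sufficiently smooth It\^o process is reachable if and only if finitely many of its stochastic Taylor coefficients satisfy fixed linear relations. A system that is not null controllable is reduced to the preceding case in finitely many explicit steps. No rank condition is imposed on the control in the diffusion, and the Brownian motion may be multidimensional.
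\end{abstract}

\noindent{\bf Keywords:} reachable space, minimal norm control, minimal time control, square function, stochastic differential equation

\medskip
\noindent{\bf AMS 2020 subject classification:} 93B03, 93E20, 49N10, 60H10

\section{Introduction}

Let $W=(W_1,\dots,W_d)$ be a standard Brownian motion on a complete probability space $(\Omega,\cF,\mathbb P)$, and let $\bF=\{\cF_t\}_{t\ge0}$ be its augmented filtration. We write $L^2_{\cF_t}(\Omega;\R^k)$ for the square integrable $\cF_t$-measurable random vectors and $L^2_\bF(0,T;\R^k)$ for the square integrable progressively measurable processes. Euclidean and operator norms are denoted by $|\cdot|$. For a matrix $M\ge0$ and a random vector $\eta$ we put $|\eta|_M^2=\langle M\eta,\eta\rangle$, $\|\eta\|_M^2=\E|\eta|_M^2$ and $\|\eta\|^2=\E|\eta|^2$. For $z\in\R^{nd}$ with blocks $z_1,\dots,z_d\in\R^n$, the expression $z\rd W$ means $\sum_iz_i\rd W_i$.

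We study the controlled stochastic differential equation (SDE)
\begin{equation}\label{sys}
\mathrm dx(t)=\big[Ax(t)+Bu(t)\big]\rd t+\big[Cx(t)+Du(t)\big]\rd W(t),\qquad x(0)=x_0\in\R^n .
\end{equation}
Here $A\in\R^{n\times n}$ and $B\in\R^{n\times m}$, while $C\in\R^{nd\times n}$ and $D\in\R^{nd\times m}$ have blocks $C_i$ and $D_i$, one for each $W_i$. The solution is denoted by $x(\cdot;x_0,u)$. For $T>0$ and a square integrable target $\xi$, the \emph{minimal norm} is
\[
N(T,x_0,\xi)=\inf\big\{\|u\|_{L^2_\bF(0,T;\R^m)}\ \big|\ x(T;x_0,u)=\xi\big\},\qquad\inf\emptyset=\infty .
\]
When it is finite, it is attained by a unique \emph{minimal norm control}. The \emph{minimal time} for a budget $N$ is
\[
T(N,x_0,\xi)=\inf\{T>0\mid N(T,x_0,\xi)\le N\}.
\]

\begin{definition}
The \emph{reachable space} at time $T$ is $\cR_T=\{x(T;0,u)\mid u\in L^2_\bF(0,T;\R^m)\}$. With the norm $N(T,0,\cdot)$ it is a Hilbert space, continuously embedded in $L^2_{\cF_T}(\Omega;\R^n)$.
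\end{definition}

For $d=1$, Wang \cite{Wang} constructed the minimal norm control and used it to prove that the minimal time and minimal norm problems are equivalent. That work assumes exact controllability, that is, $\cR_T=L^2_{\cF_T}(\Omega;\R^n)$; see also \cite{WYYY,BSX}. The assumption is restrictive, since it forces $\operatorname{rank}D=nd$ \cite{Peng,LW}. It excludes, for instance, every system controlled through the drift alone. Without it, the first question in both problems is whether the target can be reached at all.

We answer this question. In Sections \ref{general} and \ref{smooth} we assume only the following.

\medskip
\noindent{\bf (H)} System \eqref{sys} is null controllable: $N(T,x_0,0)<\infty$ for all $T>0$ and $x_0\in\R^n$.

\medskip
\noindent Under {\bf (H)}, the set of targets reachable from any $x_0$ is $\cR_T$. The following result of L\"u and Wang \cite[Lemma 2 and Theorem 3]{LW} explains the role of this assumption. For $d=1$, its parts on approximate and exact controllability go back to \cite{BQT,Goreac} and \cite{Peng}.

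\begin{lemma}\label{LWlemma}
For each $T>0$ the following statements are equivalent:
\begin{enumerate}
\item[\rm(i)] {\bf (H)} holds;
\item[\rm(ii)] $\cR_T$ is dense in $L^2_{\cF_T}(\Omega;\R^n)$;
\item[\rm(iii)] there is no nonzero subspace $V\subset\R^n$ for which some $\Gamma_1,\dots,\Gamma_d\in\R^{n\times n}$ satisfy
\begin{equation}\label{obstruction}
\Gamma_iV\subset V,\qquad\Big(A^\top+\sum_iC_i^\top\Gamma_i\Big)V\subset V,\qquad\Big(B^\top+\sum_iD_i^\top\Gamma_i\Big)V=\{0\}.
\end{equation}
\end{enumerate}
Moreover, $\cR_T=L^2_{\cF_T}(\Omega;\R^n)$ if and only if {\bf (H)} holds and $\operatorname{rank}D=nd$.
\end{lemma}

Thus, if {\bf (H)} holds and $\operatorname{rank}D<nd$, the reachable space is a proper dense subspace, which the lemma does not identify. The boundary controlled heat equation on an interval is in the same situation, and there the reachable space turned out to be a Bergman space \cite{HO}. For SDEs the answer is known for $\mathrm dx=u\rd t$. By Bank, Soner and Vo\ss\ \cite{BSV}, the target $\xi=\E\xi+\int_0^TZ\rd W$ is reachable if and only if
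\begin{equation}\label{BSVcond}
\E\int_0^T\frac{|Z(t)|^2}{T-t}\rd t<\infty .
\end{equation}
See \cite{BV,BZ} for related results, and \cite{LYZ} for controls that are only integrable in time. We know of no earlier description for general coefficients.

Our main result, Theorem \ref{main}, states that under {\bf (H)}
\[
N(T,0,\xi)^2\asymp\E|\xi|^2+\int_{|A|+1}^\infty\E\int_0^T\Big(\frac{T-t}{\la}\Big)^{1/2}e^{-4\la(T-t)}\,|\zeta_\la(t)|^2_{Q_\la}\rd t\rd\la
\]
for every $\xi\in L^2_{\cF_T}(\Omega;\R^n)$, where both sides may be infinite. The matrix $Q_\la$ comes from an algebraic Riccati equation. The process $\zeta_\la$ comes from a linear backward SDE (BSDE) with constant coefficients and terminal value $\xi$, so it is defined whether or not $\xi$ is reachable. The passage from \eqref{BSVcond} to a general system meets three difficulties.

{\bf (a)} The size of the martingale integrand does not decide reachability. Example \ref{examples}(3) gives a system and two Gaussian targets whose martingales $\E[\xi\,|\,\cF_t]$ have the same law, although only one of the targets is reachable.

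{\bf (b)} The BSDE used in \cite{Wang} may have unbounded coefficients near $T$ once exact controllability is dropped. Theorem \ref{exact} shows that under {\bf (H)} it still produces the minimal norm control. However, its solvability in the relevant class is equivalent to reachability, so it does not provide a direct test. We therefore freeze the coefficients at each time scale $1/\la$.

{\bf (c)} The frozen equations at different scales must be compared, although their coefficients need not be bounded in $\la$. Lemma \ref{kernel} does this by convolution estimates whose constants depend only on $n$.

The completion of squares with a BSDE is a standard device of linear quadratic (LQ) theory \cite{KZ,LZ}, and Riccati equations with singular data were used for null controllability in \cite{ST}. Semialgebraic growth bounds, and feedbacks switched on intervals accumulating at $T$, are used in \cite{LW} to reach the target zero. We use both ideas as well.

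In Section \ref{general} we describe $\cR_T$ and construct the minimal norm control. In Section \ref{smooth} we turn the description into finitely many linear conditions for smooth targets, and determine when the minimal time is finite for some budget. In Section \ref{reduction} we reduce an arbitrary system \eqref{sys} to one that satisfies {\bf (H)}. Throughout, $c$ is a positive constant that may change from line to line. Unless stated otherwise, it depends only on $A,B,C,D$ and $T$.

\section{Reachability and minimal norm controls for a general target}\label{general}

To a positive definite $\Si\in\R^{n\times n}$ we attach the matrices
\begin{gather*}
P=\Si^{-1},\qquad\bar\Si=I_d\otimes\Si,\qquad\bar P=I_d\otimes P,\qquad Q=(\bar\Si+DD^\top)^{-1},\qquad K=(BD^\top-\Si C^\top)Q,\\
R=I+D^\top\bar PD,\qquad L=B^\top P+D^\top\bar PC,\qquad F=-R^{-1}L,\\
\cG(\Si)=BB^\top-A\Si-\Si A^\top-KQ^{-1}K^\top .
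\end{gather*}

\begin{lemma}\label{algebra}
For all $\eta,y\in\R^n$, $u\in\R^m$ and $\zeta,Y\in\R^{nd}$,
\begin{align}
&|u|^2+2\langle P\eta,A\eta+Bu-K\zeta\rangle+|C\eta+Du-\zeta|_{\bar P}^2+\langle\cG(\Si)P\eta,P\eta\rangle\notag\\
&\hspace{6cm}=|u-F\eta-D^\top Q\zeta|_R^2+|\zeta|_Q^2,\label{primal}\\
&|B^\top y+D^\top Y|^2-2\langle\Si y,A^\top y+C^\top Y\rangle+|Y|_{\bar\Si}^2-\langle\cG(\Si)y,y\rangle=|Y+K^\top y|^2_{Q^{-1}} .\label{dual}
\end{align}
\end{lemma}

\begin{proof}
Identity \eqref{dual} follows by expansion, since $Q^{-1}K^\top=DB^\top-C\Si$. The matrix inversion lemma gives
\[
R^{-1}=I-D^\top QD,\qquad R^{-1}D^\top\bar P=D^\top Q,\qquad\bar PDR^{-1}D^\top\bar P=\bar P-Q .
\]
Hence
\begin{equation}\label{PGP}
P\cG(\Si)P=L^\top R^{-1}L-PA-A^\top P-C^\top\bar PC,\qquad L^\top R^{-1}D^\top\bar P=PK+C^\top\bar P .
\end{equation}
With $v=L\eta-D^\top\bar P\zeta$, the left side of \eqref{primal} therefore equals $|u|_R^2+2\langle u,v\rangle+|v|_{R^{-1}}^2+|\zeta|_Q^2$. This is the right side.
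\end{proof}

We shall compare the state with processes of the form
\begin{equation}\label{phi}
\mathrm d\f=(A\f+K\zeta)\rd t+(C\f+\zeta)\rd W .
\end{equation}

\begin{lemma}\label{energy}
Let $\la\ge0$ and $0\le s<s'\le T$. Let $\Si(\cdot)$ be a positive definite solution, possibly constant, of
\begin{equation}\label{DRE}
\dot\Si=\cG(\Si)-2\la\Si
\end{equation}
on $[T-s',T-s]$. At time $t$, evaluate $P,Q,K,R,F$ at $\Si(T-t)$. Let $(x,u)$ and $(\f,\zeta)$ be square integrable solutions of the equations in \eqref{sys} and \eqref{phi} on $[s,s']$. Put $\eta=x-\f$ and $w(t)=e^{-2\la(T-t)}$. Then
\begin{multline}\label{id}
w(s')\|\eta(s')\|_P^2+\int_s^{s'}w\|u\|^2\rd t\\
=w(s)\|\eta(s)\|_P^2+\int_s^{s'}w\big(\|\zeta\|_Q^2+\|u-F\eta-D^\top Q\zeta\|_R^2\big)\rd t .
\end{multline}
\end{lemma}

\begin{proof}
We have $\frac{\mathrm d}{\mathrm dt}(wP)=wP\cG(\Si)P$. Apply It\^o's formula to $w|\eta|_P^2$ and use \eqref{primal}.
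\end{proof}

We need two standard facts from real algebraic geometry; see \cite[Chapter 2]{BCR} and \cite[Appendix A.2]{Hor}. First, a set defined by polynomial equalities and inequalities and real quantifiers is semialgebraic. Second, a semialgebraic function on $[\la_0,\infty)$ is continuous outside a finite set, and it either vanishes for large $\la$ or is asymptotic to $a\la^q$ with $a\ne0$ and $q\in\mathbb Q$. From now on,
\[
\la_0=|A|+1 .
\]

\begin{proposition}\label{riccati}
Assume {\bf (H)}.
\begin{enumerate}
\item[\rm(i)] There is a nondecreasing positive definite solution $\Si(\tau)$, $\tau>0$, of $\dot\Si=\cG(\Si)$ such that $\Si(0+)=0$ and $N(\tau,x_0,0)^2=|x_0|^2_{P(\tau)}$ for all $x_0$.
\item[\rm(ii)] For each $\la\ge\la_0$, the algebraic Riccati equation
\begin{equation}\label{ARE}
\cG(\Si_\la)=2\la\Si_\la
\end{equation}
has a unique positive definite solution. Denote the attached matrices by $P_\la,Q_\la,K_\la,F_\la$. The map $\la\mapsto P_\la$ is semialgebraic and nondecreasing. There are $c_0\ge1$ and a positive integer $\nu$, depending only on $A,B,C,D$, such that
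\begin{equation}\label{growth}
P_{4\la}\le c_0P_\la,\qquad c^{-1}I\le P_\la\le c\la^\nu I .
\end{equation}
\item[\rm(iii)] Uniformly for $\Si=\Si(\tau)$ with $0<\tau\le T$, and for $\Si=\Si_\la$ with $\la\ge\la_0$,
\begin{equation}\label{Kbound}
|\zeta|+|K\zeta|\le c|\zeta|_Q\qquad\forall\,\zeta\in\R^{nd}.
\end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}
{\bf (1) Existence.} For $\la\ge0$ and $\tau>0$, the minimum of $\int_0^\tau e^{2\la t}\|u\|^2\rd t$ under the constraint $x(\tau;x_0,u)=0$ is a quadratic form $|x_0|^2_{P^\la(\tau)}$. It is nonincreasing in $\tau$ and nondecreasing in $\la$. The constraint implies $x_0=-\int_0^\tau e^{-At}B\,\E u\rd t$. So $P^\la(\tau)$ is invertible, and its inverse satisfies
\begin{equation}\label{Sibound}
0<\Si^\la(\tau)\le\Big(|B|^2\int_0^\tau e^{2(|A|-\la)t}\rd t\Big)I .
\end{equation}

The increments of $W$ after a time $s$ form a Brownian motion independent of $\cF_s$, and the minimizer is linear in $x_0$. By conditioning, the least weighted cost of steering $\eta\in L^2_{\cF_s}(\Omega;\R^n)$ to zero on $[s,s+\sigma]$ is $e^{2\la s}\|\eta\|^2_{P^\la(\sigma)}$. Consequently
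\[
|x_0|^2_{P^\la(s+\sigma)}=\min_u\Big\{\int_0^se^{2\la t}\|u\|^2\rd t+e^{2\la s}\|x(s)\|^2_{P^\la(\sigma)}\Big\}.
\]
This is a standard LQ problem for $(e^{\la t}x,e^{\la t}u)$. By \cite[Chapter 6]{YZ} and \eqref{PGP}, its value solves $\dot P=2\la P-P\cG(P^{-1})P$. Thus $\Si^\la$ solves \eqref{DRE} on $(0,\infty)$, and the choice $\la=0$ proves (i).

For $\la\ge\la_0$, the solution $\Si^\la$ is nondecreasing and bounded. It converges as $\tau\to\infty$ to a positive definite equilibrium $\Si_\la$. By construction, $\Si_\la$ is nonincreasing in $\la$ and $\Si_\la\le|B|^2I$.

{\bf (2) Uniqueness.} Let $\Si>0$ be any solution of \eqref{ARE}, and use the feedback $u=Fx$. By \eqref{id} with $\f=0$ and $\zeta=0$, the function $e^{\la t}\|x(t)\|$ is bounded and $\int_0^\infty e^{2\la t}\|u\|^2\rd t<\infty$. Since $\la>|A|$, it follows that
\[
x(t)=-\E\Big[\int_t^\infty e^{-A(s-t)}Bu(s)\rd s\,\Big|\,\cF_t\Big],\qquad
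e^{2\la t}\|x(t)\|^2\le|B|^2\int_t^\infty e^{2\la s}\|u\|^2\rd s\to0 .
\]
Identity \eqref{id} now shows that $|x_0|_P^2$ is the minimum of $\int_0^\infty e^{2\la t}\|u\|^2\rd t$ over all controls with $e^{\la t}\|x(t)\|\to0$. This determines $P$.

{\bf (3) Bounds.} By uniqueness, $\la\mapsto P_\la$ is semialgebraic. The positive nondecreasing function $\det P_\la$ is therefore asymptotic to a multiple of a power of $\la$, and $\det P_{4\la}/\det P_\la$ is bounded on $[\la_0,\infty)$. All eigenvalues of $P_\la^{-1}P_{4\la}$ are at least $1$, so each of them is bounded. This gives the first inequality in \eqref{growth}, and iteration gives the polynomial bound.

In both cases of (iii), $\Si$ is bounded and $\cG(\Si)\ge0$. Hence $Q^{-1}\le cI$ and
\[
KQ^{-1}K^\top\le BB^\top-A\Si-\Si A^\top\le cI .
\]
This proves \eqref{Kbound}.
\end{proof}

\begin{definition}
Assume {\bf (H)}, and let $\xi\in L^2_{\cF_T}(\Omega;\R^n)$. For $\la\ge\la_0$, let $(\f_\la,\zeta_\la)$ be the unique square integrable adapted solution on $[0,T]$ of
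\begin{equation}\label{bsde}
\mathrm d\f_\la=(A\f_\la+K_\la\zeta_\la)\rd t+(C\f_\la+\zeta_\la)\rd W,\qquad\f_\la(T)=\xi .
\end{equation}
This is a standard linear BSDE in the unknowns $\f_\la$ and $C\f_\la+\zeta_\la$. Put $h_\la(\tau)=\|\zeta_\la(T-\tau)\|_{Q_\la}$. The \emph{square function} $\cS_T(\xi)\in[0,\infty]$ is given by
\[
\cS_T(\xi)^2=\int_{\la_0}^\infty a(\la)\frac{\mathrm d\la}\la,\qquad a(\la)=\int_0^T(\la\tau)^{1/2}e^{-4\la\tau}h_\la(\tau)^2\rd\tau .
\]
\end{definition}

The next lemma is used in both directions of the main theorem.

\begin{lemma}\label{kernel}
Assume {\bf (H)}, and let $\mu\ge\la\ge\la_0$. There are nonnegative functions $k_\la$ and $k_{\la,\mu}$ on $(0,\infty)$ with
\[
\int_0^\infty k_\la^2\rd t\le n,\qquad\int_0^\infty k_{\la,\mu}^2\rd t\le n,
\]
and with the following properties. For every $\xi\in L^2_{\cF_T}(\Omega;\R^n)$ and $0<\sigma\le T$,
\begin{equation}\label{k2}
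e^{-\mu\sigma}\|(\f_\la-\f_\mu)(T-\sigma)\|_{P_\la}\le\int_0^\sigma k_{\la,\mu}(\sigma-\tau)e^{-\mu\tau}h_\mu(\tau)\rd\tau .
\end{equation}
If in addition $\xi=x(T;x_0,u)$, then
\begin{equation}\label{k1}
e^{-\la\sigma}\|(\f_\la-x)(T-\sigma)\|_{P_\la}\le\int_0^\sigma k_\la(\sigma-\tau)e^{-\la\tau}\|u(T-\tau)\|\rd\tau .
\end{equation}
\end{lemma}

\begin{proof}
{\bf (1) The kernels.} Consider the forward equation
\begin{equation}\label{adj}
\mathrm dy=-(A^\top y+C^\top Y)\rd t+Y\rd W,\qquad Y=-K_\la^\top y .
\end{equation}
Let $y^1,\dots,y^n$ be its solutions starting from the columns of $P_\la^{1/2}$, so that $|y^l(0)|_{\Si_\la}=1$. Set
\[
k_\la(t)^2=e^{-2\la t}\sum_l\|(B-K_\la D)^\top y^l(t)\|^2,\qquad
k_{\la,\mu}(t)^2=e^{-2\mu t}\sum_l\|(K_\mu-K_\la)^\top y^l(t)\|^2_{Q_\mu^{-1}} .
\]
For $y=y^l$, It\^o's formula and \eqref{dual} give
\begin{multline*}
e^{-2\mu t}\|y(t)\|^2_{\Si_\mu}+\int_0^te^{-2\mu s}\|(B-K_\la D)^\top y\|^2\rd s\\
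=|y(0)|^2_{\Si_\mu}+\int_0^te^{-2\mu s}\|(K_\mu-K_\la)^\top y\|^2_{Q_\mu^{-1}}\rd s .
\end{multline*}
For $\mu=\la$ both sides equal $1$. The left side is nonincreasing in $\mu$, so the right side is at most $1$ for all $\mu\ge\la$. Summing over $l$ proves the two $L^2$ bounds.

{\bf (2) The estimates.} Let $X$ satisfy $\mathrm dX=(AX+f)\rd t+(CX+g)\rd W$ and $X(T)=\xi$, with $f,g$ square integrable and adapted. Put $s=T-\sigma$ and $\delta=\f_\la(s)-X(s)$. Let $y$ solve \eqref{adj} on $[s,T]$ with $y(s)=P_\la\delta$. The drift of $\langle y,X\rangle$ is $\langle y,f-K_\la g\rangle$, and the drift of $\langle y,\f_\la\rangle$ is zero. Hence
\begin{equation}\label{pair}
\|\delta\|_{P_\la}^2=\E\int_s^T\langle y,f-K_\la g\rangle\rd t .
\end{equation}
The flow of \eqref{adj} after time $s$ is independent of $\cF_s$. Therefore
\begin{align*}
\|(B-K_\la D)^\top y(t)\|&\le e^{\la(t-s)}k_\la(t-s)\|\delta\|_{P_\la},\\
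\|(K_\mu-K_\la)^\top y(t)\|_{Q_\mu^{-1}}&\le e^{\mu(t-s)}k_{\la,\mu}(t-s)\|\delta\|_{P_\la}.
\end{align*}
For $X=\f_\mu$ we have $f-K_\la g=(K_\mu-K_\la)\zeta_\mu$. For $X=x$ we have $f-K_\la g=(B-K_\la D)u$. The Cauchy--Schwarz inequality in \eqref{pair} now gives \eqref{k2} and \eqref{k1}.
\end{proof}

\begin{theorem}\label{main}
Assume {\bf (H)}, and let $T>0$. Then
\[
\cR_T=\big\{\xi\in L^2_{\cF_T}(\Omega;\R^n)\ \big|\ \cS_T(\xi)<\infty\big\}.
\]
More precisely, for all $x_0\in\R^n$ and $\xi\in L^2_{\cF_T}(\Omega;\R^n)$,
\begin{equation}\label{twosided}
\frac1{8n}\,\cS_T(\xi)^2\le N(T,x_0,\xi)^2\le c\big(|x_0|^2+\|\xi\|^2+\cS_T(\xi)^2\big).
\end{equation}
In particular, $N(T,0,\xi)$ and $\|\xi\|+\cS_T(\xi)$ are equivalent norms on $\cR_T$.
\end{theorem}

\begin{proof}
Step (1) proves the first inequality in \eqref{twosided}, and Steps (2)--(4) prove the second. The other assertions follow, because $\|\xi\|\le cN(T,0,\xi)$.

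{\bf (1) Necessity.} Let $\xi=x(T;x_0,u)$. Put $U(\tau)=\|u(T-\tau)\|$, extended by zero for $\tau>T$, and let $\rho_\la(\sigma)$ be the left side of \eqref{k1}. Identity \eqref{id} on $[0,T-\sigma]$ gives
\[
\int_\sigma^Te^{-2\la\tau}h_\la^2\rd\tau\le\rho_\la(\sigma)^2+\int_\sigma^Te^{-2\la\tau}U^2\rd\tau .
\]
Multiplying by $\frac12\sigma^{-1/2}$ and integrating over $(0,T)$, we obtain
\[
\int_0^T\tau^{1/2}e^{-2\la\tau}h_\la^2\rd\tau\le\frac12\int_0^T\sigma^{-1/2}\rho_\la^2\rd\sigma+\int_0^T\tau^{1/2}e^{-2\la\tau}U^2\rd\tau .
\]
In \eqref{k1} we have $\sigma^{-1/4}\le\tau^{-1/4}$. Young's inequality for the convolution of an $L^2$ function with an $L^1$ function therefore yields
\[
\int_0^T\sigma^{-1/2}\rho_\la^2\rd\sigma\le n\Big(\int_0^T\tau^{-1/4}e^{-\la\tau}U(\tau)\rd\tau\Big)^2 .
\]
Combine the last two inequalities, multiply by $\la^{-1/2}$, and integrate in $\la$. This gives
\[
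\cS_T(\xi)^2\le\frac n2\int_0^\infty\Big(\int_0^\infty s^{-1/4}e^{-s}\,\frac{U(s/\la)}\la\rd s\Big)^2\rd\la+\sqrt{\frac\pi2}\int_0^TU^2\rd\tau .
\]
The norm of $\la\mapsto U(s/\la)/\la$ in $L^2(0,\infty)$ is $s^{-1/2}\|U\|_{L^2}$. By Minkowski's inequality,
\[
\cS_T(\xi)^2\le\Big(\frac n2\,\Gamma\big(\tfrac14\big)^2+\sqrt{\frac\pi2}\Big)\|U\|_{L^2}^2\le8n\|U\|^2_{L^2}.
\]

{\bf (2) Choice of scales and switching times.} Suppose that $\cS_T(\xi)<\infty$. Fix $\kappa\ge1$ with $2c_0e^{-2\kappa}\le\frac12$. Fix an integer $j_0$ with $2^{j_0}\ge\la_0$ and $4\kappa2^{-j_0}<T$. For each $j\ge j_0$, choose $\la_j\in[2^j,2^{j+1}]$ so that $a_j=a(\la_j)$ does not exceed the mean of $a$ on this interval with respect to $\mathrm d\la/\la$. We write the index $j$ in place of $\la_j$. Then
\begin{equation}\label{aj}
\sum_{j\ge j_0}a_j\le\frac{\cS_T(\xi)^2}{\ln2},\qquad P_{j+1}\le c_0P_j .
\end{equation}
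For $\tau\le4\kappa2^{-j}$ we have $\la_j\tau\le8\kappa$. The definition of $a_j$, the Cauchy--Schwarz inequality and the integrability of $s^{-1/2}$ at zero give
\begin{equation}\label{hj}
\int_{\kappa2^{-j}}^{4\kappa2^{-j}}h_j^2\rd\tau\le ca_j,\qquad\Big(\int_0^{4\kappa2^{-j}}h_j\rd\tau\Big)^2\le c2^{-j}a_j .
\end{equation}
For $j>j_0$, apply \eqref{k2} with $(\la,\mu)=(\la_{j-1},\la_j)$. Young's inequality and \eqref{hj} imply
\[
\int_0^{4\kappa2^{-j}}\|(\f_{j-1}-\f_j)(T-\sigma)\|^2_{P_{j-1}}\rd\sigma\le c2^{-j}a_j .
\]
Hence there is a deterministic time $t_j$ such that
\begin{equation}\label{jump}
3\kappa2^{-j}\le T-t_j\le4\kappa2^{-j},\qquad\|\f_{j-1}(t_j)-\f_j(t_j)\|^2_{P_{j-1}}\le ca_j .
\end{equation}
Put $t_{j_0}=T-4\kappa2^{-j_0}$. Then $t_j\uparrow T$, and $\kappa\le\la_j(t_{j+1}-t_j)\le8\kappa$ for all $j\ge j_0$.

{\bf (3) Convergence of $\f_j(t_j)$.} By \eqref{bsde},
\[
\E[\xi\,|\,\cF_{t_j}]-e^{A(T-t_j)}\f_j(t_j)=\E\Big[\int_{t_j}^Te^{A(T-t)}K_j\zeta_j(t)\rd t\,\Big|\,\cF_{t_j}\Big].
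\]
By \eqref{Kbound} and \eqref{hj}, the $L^2$-norm of the right side is at most $c(2^{-j}a_j)^{1/2}$. Since the Brownian filtration is continuous, we conclude that
\begin{equation}\label{conv}
\|\f_j(t_j)-\xi\|\to0,\qquad\|\f_{j_0}(t_{j_0})\|^2\le c(\|\xi\|^2+a_{j_0}).
\end{equation}

{\bf (4) Construction of a control.} Let $u=0$ on $[0,t_{j_0})$, and let
\begin{equation}\label{feedback}
u(t)=F_j\big(x(t)-\f_j(t)\big)+D^\top Q_j\zeta_j(t),\qquad t\in[t_j,t_{j+1}),\quad j\ge j_0 .
\end{equation}
The closed-loop equation is solved successively on these intervals. Put $b_j=\|x(t_j)-\f_j(t_j)\|^2_{P_j}$. Apply \eqref{id} on $[t_j,t_{j+1}]$, divide by $w(t_{j+1})$, and use \eqref{hj}. The result is
\begin{equation}\label{onestep}
\|x(t_{j+1})-\f_j(t_{j+1})\|^2_{P_j}+e^{-16\kappa}\int_{t_j}^{t_{j+1}}\|u\|^2\rd t\le e^{-2\kappa}b_j+ca_j .
\end{equation}
Together with \eqref{aj} and \eqref{jump}, this gives
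\[
b_{j+1}\le2c_0\big(e^{-2\kappa}b_j+ca_j+ca_{j+1}\big)\le\tfrac12b_j+c(a_j+a_{j+1}).
\]
By \eqref{conv}, $b_{j_0}\le c(|x_0|^2+\|\xi\|^2+a_{j_0})$. Summing over $j$ and using \eqref{onestep} again, we obtain
\[
\sum_{j\ge j_0}b_j+\int_0^T\|u\|^2\rd t\le c\big(|x_0|^2+\|\xi\|^2+\cS_T(\xi)^2\big).
\]
Thus $u\in L^2_\bF(0,T;\R^m)$, and its state is mean-square continuous on $[0,T]$. Finally, $\|x(t_j)-\f_j(t_j)\|^2\le cb_j\to0$, so \eqref{conv} gives $x(T)=\xi$.
\end{proof}

We next find the minimizer itself. The following theorem extends the construction of \cite{Wang} from exactly controllable to null controllable systems. For $\mathrm dx=u\rd t$, formulas of this kind appear in \cite{BSV,BV}.

\begin{theorem}\label{exact}
Assume {\bf (H)}. At time $t<T$, evaluate $P,Q,K,F$ at the matrix $\Si(T-t)$ of Proposition \ref{riccati}{\rm(i)}. A target $\xi\in L^2_{\cF_T}(\Omega;\R^n)$ satisfies $\cS_T(\xi)<\infty$ if and only if \eqref{phi} has an adapted solution with
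\[
\f(T)=\xi,\qquad\int_0^T\|\zeta\|_Q^2\rd t<\infty .
\]
Such a solution is unique. In that case, for every $x_0\in\R^n$,
\begin{equation}\label{value}
N(T,x_0,\xi)^2=|x_0-\f(0)|^2_{\Si(T)^{-1}}+\int_0^T\|\zeta\|_Q^2\rd t,
\end{equation}
and the minimal norm control is the feedback $u^*=F(x-\f)+D^\top Q\zeta$.
\end{theorem}

\begin{proof}
Let $\mathcal Z$ be the Hilbert space of pairs $(\f_0,\zeta)$, with $\f_0\in\R^n$ and $\zeta$ progressively measurable, whose squared norm $|\f_0|^2_{\Si(T)^{-1}}+\int_0^T\|\zeta\|_Q^2\rd t$ is finite. Solve \eqref{phi} forward from $\f_0$, and put $\mathcal I(\f_0,\zeta)=\f(T)$. By \eqref{Kbound}, the map $\mathcal I:\mathcal Z\to L^2_{\cF_T}(\Omega;\R^n)$ is bounded.

Suppose first that $\zeta=0$ on $(s,T)$ for some $s<T$. Then $\eta=x-\f$ solves the equation in \eqref{sys} on $[s,T]$. By the conditioning argument in Proposition \ref{riccati},
\[
N(T,x_0,\f(T))^2=\min_u\Big\{\int_0^s\|u\|^2\rd t+\|\eta(s)\|^2_{\Si(T-s)^{-1}}\Big\}.
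\]
Lemma \ref{energy} with $\la=0$ gives \eqref{value} for such pairs. They are dense in $\mathcal Z$, and $\cR_T$ is complete and continuously embedded in $L^2$. Hence $\mathcal I$ is an isometry from $\mathcal Z$ into $\cR_T$.

Now let $u$ vanish on $(s,T)$. Solve \eqref{phi} backward on $[0,s]$, where its coefficients are bounded, with $\f(s)=x(s;0,u)$. Extending $\zeta$ by zero shows that $x(T;0,u)$ lies in the range of $\mathcal I$. These targets are dense in $\cR_T$, so $\mathcal I$ is onto. By Theorem \ref{main}, this proves the assertions on existence and uniqueness. Formula \eqref{value} follows because $\xi-x(T;x_0,0)=\mathcal I(\f_0-x_0,\zeta)$.

For the stated feedback, \eqref{id} shows that $\|\eta(s)\|_P^2+\int_0^s\|u^*\|^2\rd t$ is at most the right side of \eqref{value} for every $s<T$. Since $\Si(0+)=0$, we get $\eta(T)=0$. Thus $u^*$ reaches $\xi$ and has minimal norm.
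\end{proof}

\begin{example}\label{examples}
In these examples $d=1$ and $D=0$, so $Q_\la=P_\la$. Assumption {\bf (H)} is readily checked by Lemma \ref{LWlemma}(iii).

(1) For $\mathrm dx=u\rd t+\theta x\rd W$ we have $P_\la=2\la+\theta^2$ and $K_\la=-\theta$. So $\zeta_\la=\zeta$ does not depend on $\la$, and
\[
\cS_T(\xi)^2\asymp\E\int_0^T\frac{|\zeta(t)|^2}{T-t}\rd t .
\]
For $\theta=0$ this is \eqref{BSVcond}.

(2) For the chain $\mathrm dx_1=u\rd t$, $\mathrm dx_k=x_{k-1}\rd t$ $(2\le k\le n)$, we have $K_\la=0$ and $\zeta_\la(t)=e^{-A(T-t)}Z(t)$, where $\xi=\E\xi+\int_0^TZ\rd W$. With $\Delta_\la=\operatorname{diag}(\la^{k-1/2})$, scaling gives $P_\la=\Delta_\la M\Delta_\la$ for a fixed $M>0$, and $\Delta_\la e^{-A\tau}=e^{-A\la\tau}\Delta_\la$. The substitution $s=\la(T-t)$ then yields
\[
\cS_T(\xi)^2\asymp\sum_{k=1}^n\E\int_0^T\frac{|Z_k(t)|^2}{(T-t)^{2k-1}}\rd t .
\]

(3) Consider
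\[
\mathrm dx_1=u_1\rd t,\qquad\mathrm dx_2=u_2\rd t,\qquad\mathrm dx_3=x_2\rd t+x_1\rd W .
\]
By \eqref{PGP}, the solution of \eqref{ARE} is given by
\[
P_\la=\begin{pmatrix}p_\la&0&0\\0&4\la&4\la^2\\0&4\la^2&8\la^3\end{pmatrix},\qquad p_\la=\la+\sqrt{\la^2+8\la^3}.
\]
Let $\xi=(0,0,\int_0^Tz\rd W)$ with deterministic $z\in L^2(0,T)$. Put
\[
\gamma_\la=8\la^3/p_\la\le\sqrt8\,\la^{3/2},\qquad z_\la(t)=\int_t^T\gamma_\la e^{-\gamma_\la(s-t)}z(s)\rd s .
\]
Then $\f_\la(t)=(z_\la(t),0,\int_0^tz\rd W)$ and $\zeta_\la=(0,0,z-z_\la)$. Hence
\[
\cS_T(\xi)^2=8\int_{\la_0}^\infty\!\int_0^T\la^{5/2}(T-t)^{1/2}e^{-4\la(T-t)}|z(t)-z_\la(t)|^2\rd t\rd\la .
\]
This measures the oscillation of $z$ on the time scale $(T-t)^{3/2}$.

For $z(t)=T-t$ the target is reachable: take $x_0=(T,0,0)$ and $u=(-1,0)$. Now let $z(t)=\pm(T-t)$, with signs alternating so fast that $|\int_t^Tz\rd s|\le(T-t)^4$. Write $\tau=T-t$. Integration by parts gives $|z_\la(t)|\le2\gamma_\la\tau^4\le6\tau^{5/2}$ for $\la\le1/\tau$. For small $\tau$, the range $1/(2\tau)\le\la\le1/\tau$ thus contributes at least a positive multiple of $1/\tau$ to the integral in $\la$. So $\cS_T(\xi)=\infty$, and this target is not reachable. The martingales $\E[\xi\,|\,\cF_t]$ of the two targets have the same law.
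\end{example}

\section{Reachability and minimal time for a smooth target}\label{smooth}

For smooth targets, finiteness of the square function reduces to finitely many linear equations. Assume {\bf (H)}, and put $r=2\nu$, with $\nu$ as in \eqref{growth}. Set $W_0(t)=t$. We denote by $\alpha$ a word in the letters $0,\dots,d$ and by $|\alpha|$ its length. Let $\mathbb J$ be the finite-dimensional space of families $v=(v_\alpha)_{|\alpha|\le r}$ of vectors in $\R^n$.

\begin{definition}
A target $\xi\in L^2_{\cF_T}(\Omega;\R^n)$ is \emph{smooth at $T$} if, on some interval $[s_0,T]$ with $s_0<T$, there are progressively measurable processes $X_\alpha$, $|\alpha|\le r+1$, with $\sup_t\|X_\alpha(t)\|<\infty$ and
\[
X_\emptyset(T)=\xi,\qquad\mathrm dX_\alpha=\sum_{i=0}^dX_{\alpha i}\rd W_i\quad\text{for }|\alpha|\le r .
\]
The $\mathbb J$-valued random variable $\Xi=(X_\alpha(T))_{|\alpha|\le r}$ is then called a \emph{jet} of $\xi$.
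\end{definition}

For $v\in\mathbb J$ put $Hv=v_\emptyset$. For $0\le i\le d$ put $(S_iv)_\alpha=v_{\alpha i}$ if $|\alpha|<r$, and $(S_iv)_\alpha=0$ if $|\alpha|=r$. For a linear map $\Phi:\mathbb J\to\R^n$, let $\mathcal D\Phi:\mathbb J\to\R^{nd}$ be the map with blocks $\Phi S_i-C_i\Phi$, $1\le i\le d$. Let $\Phi_\la$ solve the linear ordinary differential equation
\begin{equation}\label{Phi}
\dot\Phi_\la=\Phi_\la S_0-A\Phi_\la-K_\la\mathcal D\Phi_\la,\qquad\Phi_\la(0)=H .
\end{equation}
Define
\begin{gather*}
G_\la(\tau)=\big(\mathcal D\Phi_\la(\tau)\big)e^{-\tau S_0},\qquad q_\la(v)=\int_0^\infty e^{-3\la\tau}|G_\la(\tau)v|^2_{Q_\la}\rd\tau,\\
\cJ=\Big\{v\in\mathbb J\ \Big|\ \lim_{\la\to\infty}q_\la(v)=0\Big\}.
\end{gather*}
The set $\cJ$ is a linear subspace, and it does not depend on $T$.

These objects arise as follows. Suppose that $\Theta$ is a square integrable solution on $[s,T]$ of
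\begin{equation}\label{Theta}
\mathrm d\Theta=\sum_{i=0}^dS_i\Theta\rd W_i .
\end{equation}
By It\^o's formula, the solution of \eqref{bsde} with target $H\Theta(T)$ is given on $[s,T]$ by
\begin{equation}\label{model}
\f_\la(t)=\Phi_\la(T-t)\Theta(t),\qquad\zeta_\la(t)=G_\la(T-t)\,\E[\Theta(T)\,|\,\cF_t].
\end{equation}
We also record that \eqref{id} with $x=0$ and $u=0$ gives, for every horizon $T$ and every target $\xi$,
\begin{equation}\label{crude}
\int_0^Te^{-2\la\tau}h_\la(\tau)^2\rd\tau\le\|\xi\|_{P_\la}^2\le c\la^\nu\|\xi\|^2,
\end{equation}
with $c$ independent of $T$.

\begin{lemma}\label{qlemma}
Let $\la\ge\la_0$ and $v\in\mathbb J$.
\begin{enumerate}
\item[\rm(i)] If $v_\alpha=0$ for all $|\alpha|\ne l$, then $q_\la(v)\le c\la^{\nu-l}|v|^2$.
\item[\rm(ii)] The range $\tau>\la^{-1/2}$ contributes at most $c\la^\nu e^{-\sqrt\la/2}|v|^2$ to $q_\la(v)$.
\item[\rm(iii)] The form $q_\la$ is semialgebraic in $\la$. There is $\varepsilon>0$ such that $q_\la(v)\le c\la^{-\varepsilon}|v|^2$ for all $v\in\cJ$.
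\end{enumerate}
\end{lemma}

\begin{proof}
Let $v$ be as in (i), and let $\sigma>0$. Solve \eqref{Theta} on $[0,\sigma]$ with $\Theta(0)=e^{-\sigma S_0}v$, so that $\E\Theta(\sigma)=v$. Each $S_i$ lowers word length by one. Hence $H\Theta(\sigma)$ is a linear combination of products of $\sigma^k$ with iterated integrals of length $l-k$, and
\[
\|H\Theta(\sigma)\|^2\le c(\sigma^l+\sigma^{2l})|v|^2 .
\]
By \eqref{model}, \eqref{crude} and Jensen's inequality,
\[
\int_0^\sigma e^{-2\la\tau}|G_\la(\tau)v|^2_{Q_\la}\rd\tau\le c\la^\nu(\sigma^l+\sigma^{2l})|v|^2 .
\]
Multiply by $\la e^{-\la\sigma}$. Integration over $\sigma>0$ gives (i). Integration over $\sigma>\la^{-1/2}$ gives (ii) for such $v$, and hence for all $v$.

The function $\tau\mapsto G_\la(\tau)^\top Q_\la G_\la(\tau)$ is a linear output of a finite linear differential system with constant coefficients, whose data are semialgebraic in $\la$. Its Laplace transform is therefore a rational function with coefficients semialgebraic in $\la$. By the last estimate, the transform converges at all points larger than $2\la$. Thus $q_\la$ is the limit of this rational function at $3\la$, and it is semialgebraic. The trace of $q_\la$ on $\cJ$ is then semialgebraic, locally bounded by (i), and tends to zero. Hence it is at most $c\la^{-\varepsilon}$.
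\end{proof}

\begin{theorem}\label{jets}
Assume {\bf (H)}. Let $\xi$ be smooth at $T$, with jet $\Xi$. Then $\xi\in\cR_T$ if and only if $\Xi\in\cJ$ almost surely.
\end{theorem}

\begin{proof}
In this proof constants may depend on the processes $X_\alpha$. Take $\la$ so large that $\sigma=\la^{-1/2}<T-s_0$. Put $\Xi_t=\E[\Xi\,|\,\cF_t]$ and
\[
J_\la=\int_0^Te^{-3\la\tau}h_\la(\tau)^2\rd\tau,\qquad
\widehat J_\la=\int_0^\sigma e^{-3\la\tau}\|G_\la(\tau)\Xi_{T-\tau}\|^2_{Q_\la}\rd\tau .
\]

{\bf (1) Comparison.} We claim that
\begin{equation}\label{compare}
\big|J_\la^{1/2}-\widehat J_\la^{1/2}\big|\le c\la^{-1/4}.
\end{equation}
By \eqref{crude}, the range $\tau>\sigma$ contributes at most $c\la^\nu e^{-\sqrt\la}$ to $J_\la$. Solve \eqref{Theta} on $[T-\sigma,T]$ from the initial value $(X_\alpha(T-\sigma))_{|\alpha|\le r}$. Downward induction on $|\alpha|$ gives the usual Taylor estimate
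\begin{equation}\label{taylor}
\sup_{T-\sigma\le t\le T}\|X_\alpha(t)-\Theta_\alpha(t)\|^2\le c\sigma^{r+1-|\alpha|}.
\end{equation}
Let $\widetilde\zeta_\la$ correspond in \eqref{bsde} to the target $\xi-H\Theta(T)$. By linearity and \eqref{model}, on $[T-\sigma,T]$ we have
\[
\zeta_\la(t)-G_\la(T-t)\Xi_t=\widetilde\zeta_\la(t)+G_\la(T-t)\,\E[\Theta(T)-\Xi\,|\,\cF_t].
\]
We estimate the two terms in the squared norm $\int_{T-\sigma}^Te^{-3\la(T-t)}\|\cdot\|^2_{Q_\la}\rd t$. By \eqref{crude} and \eqref{taylor}, the first is at most $c\la^\nu\sigma^{r+1}$. By Jensen's inequality, Lemma \ref{qlemma}(i) and \eqref{taylor}, the second is at most
\[
\E q_\la(\Theta(T)-\Xi)\le c\sum_{l=0}^r\la^{\nu-l}\sigma^{r+1-l}\le c\la^\nu\sigma^{r+1}.
\]
Since $\la^\nu\sigma^{r+1}=\la^{-1/2}$, this proves \eqref{compare}.

{\bf (2) Sufficiency.} If $\Xi\in\cJ$ almost surely, then $\widehat J_\la\le\E q_\la(\Xi)\le c\la^{-\varepsilon}$. Since $s^{1/2}e^{-s}\le1$, we have $a(\la)\le J_\la$. By \eqref{compare}, $a(\la)$ is bounded by a multiple of a negative power of $\la$ for large $\la$. It is locally bounded by \eqref{crude}. Thus $\cS_T(\xi)<\infty$, and Theorem \ref{main} applies.

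{\bf (3) Necessity.} If $\xi=x(T;0,u)$, then \eqref{id} gives
\[
J_\la\le\int_0^Te^{-2\la(T-t)}\|u\|^2\rd t\to0\qquad(\la\to\infty).
\]
Hence $\widehat J_\la\to0$. Fix $s<T$. For $\sigma<T-s$, Jensen's inequality and Lemma \ref{qlemma}(ii) give
\[
\E q_\la(\Xi_s)\le\widehat J_\la+c\la^\nu e^{-\sqrt\la/2}\to0 .
\]
Write $\E[\Xi_s\Xi_s^\top]=\sum_kv_kv_k^\top$. Then $\E q_\la(\Xi_s)=\sum_kq_\la(v_k)$, so every $v_k$ lies in $\cJ$. Therefore $\Xi_s\in\cJ$ almost surely. Letting $s\uparrow T$ gives $\Xi\in\cJ$.
\end{proof}

\begin{remark}
(1) If $A,B,C,D$ have rational entries, then $\nu$ and linear equations for $\cJ$ can be computed by quantifier elimination, because all the objects above have explicit semialgebraic descriptions.

(2) Let $g:\R^d\to\R^n$ be smooth, with all derivatives of at most exponential growth. Then $g(W(T))$ is smooth at $T$, with $X_\alpha(t)=(\mathcal L_\alpha g)(W(t))$. Here $\mathcal L_\alpha$ is the product, along the word $\alpha$, of the operators $\mathcal L_0=\frac12\Delta$ and $\mathcal L_i=\partial_i$. So, under {\bf (H)}, the target $g(W(T))$ is reachable if and only if $(\mathcal L_\alpha g)_{|\alpha|\le r}\in\cJ$ on all of $\R^d$. This is a finite system of linear differential equations with constant coefficients, independent of $T$.
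\end{remark}

We return to the minimal time problem. As in \cite{Wang}, let the target become known at a time $T_0$. Put
\[
\mathcal E=\{v\in\R^n\mid(v,0,\dots,0)\in\cJ\},
\]
where $v$ occupies the position of the empty word.

\begin{corollary}\label{time}
Assume {\bf (H)}. Let $T_0>0$, and let $\xi\in L^2_{\cF_{T_0}}(\Omega;\R^n)$ not be $\cF_t$-measurable for any $t<T_0$. Then, for every $x_0$,
\[
N(T,x_0,\xi)<\infty\iff
\begin{cases}
T=T_0\ \text{ and }\ \cS_{T_0}(\xi)<\infty,&\text{or}\\
T>T_0\ \text{ and }\ \xi\in\mathcal E\ \text{almost surely}.
\end{cases}
\]
In particular, $T(N,x_0,\xi)$ is finite for some budget $N$ if and only if $\cS_{T_0}(\xi)<\infty$ or $\xi\in\mathcal E$ almost surely.
\end{corollary}

\begin{proof}
Times $T<T_0$ are excluded by adaptedness, and Theorem \ref{main} covers $T=T_0$. For $T>T_0$, apply Theorem \ref{jets} with $X_\emptyset=\xi$ and all other $X_\alpha=0$ on $[T_0,T]$.
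\end{proof}

\begin{remark}
All four possible sets of feasible times occur in Example \ref{examples}(1). For $\theta=0$ we have $\mathcal E=\R$. The targets $\int_0^{T_0}W\rd t$ and $W(T_0)$ then give $[T_0,\infty)$ and $(T_0,\infty)$, respectively. For $\theta=1$, a constant target $v$ has $\zeta(t)=-ve^{t-T}$, so $\mathcal E=\{0\}$. At the horizon $T_0$, the target $e^{W(T_0)}$ has $\zeta=0$, while the target $W(T_0)$ has $\zeta(t)\to1-W(T_0)$ in $L^2$. These two targets give $\{T_0\}$ and $\emptyset$. Under exact controllability only the set $[T_0,\infty)$ occurs.
\end{remark}

\section{Reachability without null controllability}\label{reduction}

Suppose that {\bf (H)} fails. We show that the target then determines a part of the whole trajectory, and that this part can be eliminated. The elimination is a stochastic version of Silverman's inversion algorithm \cite{Sil}.

By an \emph{It\^o process} we mean a process that agrees $\mathrm dt\otimes\mathrm d\mathbb P$-almost everywhere with
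\[
Y(0)+\sum_{i=0}^d\int_0^tY_i\rd W_i,
\]
where $Y(0)$ is deterministic and the $Y_i$ are square integrable and adapted. We use the continuous version, and write $\partial Y$ for the column with blocks $Y_0,\dots,Y_d$. For a matrix $\Pi$ with $n$ columns, put
\[
\mathsf A_\Pi=\begin{pmatrix}\Pi A\\(I_d\otimes\Pi)C\end{pmatrix},\qquad
\mathsf B_\Pi=\begin{pmatrix}\Pi B\\(I_d\otimes\Pi)D\end{pmatrix},\qquad
\mathsf E_\Pi=I-\mathsf B_\Pi\mathsf B_\Pi^+,
\]
where $^+$ denotes the Moore--Penrose inverse. Every trajectory of \eqref{sys} satisfies
\begin{equation}\label{output}
\partial(\Pi x)=\mathsf A_\Pi x+\mathsf B_\Pi u,\qquad\mathsf E_\Pi\,\partial(\Pi x)=\mathsf E_\Pi\mathsf A_\Pi x .
\end{equation}

By Lemma \ref{LWlemma} there is a nonzero subspace $V$ satisfying \eqref{obstruction}. Let the rows of $\Pi_0$ form a basis of $V$. Transposing \eqref{obstruction}, we find matrices $\widehat A,\widehat K_1,\dots,\widehat K_d$ such that
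\begin{equation}\label{quotient}
\Pi_0A=\widehat A\Pi_0+\sum_i\widehat K_i\Pi_0C_i,\qquad\Pi_0B=\sum_i\widehat K_i\Pi_0D_i .
\end{equation}
Given $x_0\in\R^n$ and $\xi\in L^2_{\cF_T}(\Omega;\R^n)$, proceed as follows.
\begin{enumerate}
\item[(1)] Put $\Pi=\Pi_0$, and solve the linear BSDE
\[
\mathrm dY=\Big(\widehat AY+\sum_{i=1}^d\widehat K_iZ_i\Big)\rd t+\sum_{i=1}^dZ_i\rd W_i,\qquad Y(T)=\Pi_0\xi .
\]
\item[(2)] Test whether $Y$ is an It\^o process. If it is, form
\[
\Pi'=\begin{pmatrix}\Pi\\\mathsf E_\Pi\mathsf A_\Pi\end{pmatrix},\qquad Y'=\begin{pmatrix}Y\\\mathsf E_\Pi\,\partial Y\end{pmatrix}.
\]
If $\ker\Pi'\ne\ker\Pi$, replace $(\Pi,Y)$ by $(\Pi',Y')$ and repeat this step. There are fewer than $n$ repetitions.
\item[(3)] Once the kernel is stationary, $\mathsf E_\Pi\mathsf A_\Pi=\Lambda\Pi$ for some matrix $\Lambda$. Test whether
\[
\mathsf E_\Pi\,\partial Y=\Lambda Y,\qquad Y(0)=\Pi x_0,\qquad Y(T)=\Pi\xi .
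\]
\item[(4)] Let $x^\circ$ solve \eqref{sys} with the feedback $u=\mathsf B_\Pi^+(\partial Y-\mathsf A_\Pi x)$.
\end{enumerate}
The final matrix $\Pi$ does not depend on $T$, $x_0$ or $\xi$. The \emph{reduced system} has state space $\ker\Pi$, control space $\ker\mathsf B_\Pi$, and equation
\begin{equation}\label{reduced}
\mathrm dx'=\big[(A-B\mathsf B_\Pi^+\mathsf A_\Pi)x'+Bu'\big]\rd t+\big[(C-D\mathsf B_\Pi^+\mathsf A_\Pi)x'+Du'\big]\rd W .
\end{equation}
Its drift and diffusion coefficients take values in $\ker\Pi$, because $\mathsf E_\Pi\mathsf A_\Pi=\Lambda\Pi$. Its dimension is less than $n$.

\begin{theorem}\label{reduce}
Suppose that {\bf (H)} fails. Then $N(T,x_0,\xi)<\infty$ if and only if all the tests in {\rm(2)} and {\rm(3)} are passed and $\xi-x^\circ(T)$ belongs to the reachable space of \eqref{reduced} at time $T$.
\end{theorem}

\begin{proof}
Let $x(T;x_0,u)=\xi$. By \eqref{quotient}, the processes $\Pi_0x$ and $\Pi_0(C_ix+D_iu)$ solve the BSDE in (1). Hence $\Pi_0x=Y$. Whenever $\Pi x=Y$, the process $Y$ is an It\^o process, and \eqref{output} gives $\Pi'x=Y'$. So the identity $\Pi x=Y$ persists through (2), and all tests are passed. By \eqref{output} again,
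\begin{equation}\label{split}
u=\mathsf B_\Pi^+(\partial Y-\mathsf A_\Pi x)+u',
\end{equation}
where $u'$ is square integrable with values in $\ker\mathsf B_\Pi$.

Next suppose only that the tests are passed, and use \eqref{split} as a feedback with any such $u'$. Then
\[
\partial(\Pi x-Y)=\mathsf E_\Pi(\mathsf A_\Pi x-\partial Y)=\Lambda(\Pi x-Y),\qquad(\Pi x-Y)(0)=0 .
\]
Uniqueness for this linear SDE gives $\Pi x=Y$. In particular, $\Pi x^\circ=Y$. Therefore $x'=x-x^\circ$ takes values in $\ker\Pi$ and solves \eqref{reduced} with $x'(0)=0$. Finally, $x(T)=\xi$ if and only if $x'(T)=\xi-x^\circ(T)$. This proves both implications.
\end{proof}

After at most $n$ applications of Theorem \ref{reduce}, either the state space is $\{0\}$ and nothing remains to be tested, or the remaining system satisfies {\bf (H)} and Theorem \ref{main} applies. (A zero control space is treated as one control with zero coefficients.) The two theorems together thus characterize the reachable targets of every system \eqref{sys}.

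\end{document}
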